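# A SHORT PROOF OF HILLESTAD'S EDGE THEOREM FOR A BUDGET CONSTRAINT WITH ECONOMIES OF SCALE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper gives a short proof of a theorem of Hillestad on linear programs with one extra constraint $g(x)\le 0$, where $g$ is concave and differentiable and the feasible region is nonempty and bounded. The theorem places a global minimum in a finite set of points on the vertices and edges of the linear constraints. The proof rests on one observation: a convex set that misses a point also misses one of any two opposite rays from that point. It needs no multipliers, separation theorem, convex hull or linear programming theorem. Hillestad's edge search is then justified when the linear relaxation has an optimal vertex, and a small example is worked.

## 1. INTRODUCTION

The problem considered is

$$\text{(C)}\qquad \min\ cx\quad\text{subject to}\quad x\in F=\{x\in R^n \mid Ax\le b,\ g(x)\le 0\},$$

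where $A$ has rows $a_1,\dots,a_m$, the function $g:R^n\to R$ is concave and differentiable, and $F$ is bounded. These assumptions hold throughout. The polyhedron $P=\{x\mid Ax\le b\}$ may be unbounded or degenerate. As in Hillestad (1), a *local extreme point* is a local solution $z$ of C that is also a vertex of its own linearization,

$$Ax\le b,\qquad g(z)+\nabla g(z)(x-z)\le 0. \tag{L}$$

The main result of (1), given there as Theorems 2 and 3 and a corollary, is the following.

> *If $F$ is nonempty, some local extreme point is a global solution of C. There are finitely many local extreme points. Each is a vertex of $P$ or a zero of $g$ inside an edge of $P$, and at most one lies inside any edge along which the cost varies.*

Thus C reduces to finitely many searches in one variable. The proof in (1) starts from the Kuhn-Tucker conditions, solves a linearized problem, linearizes again, and treats several cases.

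Hillestad and Jacobsen (2), (3) later showed that the convex hull of the feasible region is a polytope, and in (3) derived the edge property from that fact. The shortest proofs known to me follow one of two routes.

The first route separates an optimal point from $\{g>0\}$ by a hyperplane, so as to inscribe a polytope in $F$. It then takes an optimal vertex of that polytope and shows that such a vertex lies on an edge of $P$. Chen, He, Jiang, Ryan and Zhang (4, Section 3) give a modern form of the inscribed polytope argument, and Horst and Tuy (5) give a textbook account of the problem.

The second route cuts $P$ at the optimal cost and minimizes $g$ over the resulting polyhedron, in the spirit of Tuy's optimality criterion (6). It needs the theorem that a concave function on a polytope is minimized at a vertex, with a supplement when the polyhedron is unbounded. It also needs the description of the vertices of a section, which is the polyhedral case of a theorem of Dubins (7).

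Both routes construct an auxiliary polyhedron, apply a vertex theorem to it, and carry the vertex back to $P$. This paper replaces those three steps by a single choice made in $F$ itself. Holding the cost fixed is borrowed from the second route. Choosing a point with the most tight constraints is the familiar device for producing basic solutions in linear programming (8). What is offered here is the use of two opposite rays, which lets that device work directly in the nonconvex region. The result itself is Hillestad's. Theorems 2 and 3 and the corollary below keep his numbering, and Theorem 1 is the replacement for his linearization argument.

## 2. TIGHT CONSTRAINTS AND LOCAL EXTREME POINTS

Let $G=\{x\mid g(x)>0\}$, so that $G$ is convex and $F=P\setminus G$. For $z\in P$ put

$$D(z)=\{d\mid a_id=0\text{ for every row with }a_iz=b_i\}.$$

If $d\in D(z)$, then $z+td\in P$ for small $|t|$. The point $z$ is a *vertex* when $D(z)=\{0\}$. It is *inside an edge* when $\dim D(z)=1$, and the line of that edge is then $z+D(z)$.

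We first show that every feasible cost is attained at a vertex or on an edge.

**THEOREM 1.** *For every $x\in F$ there is a $z\in F$ with $cz=cx$ that is a vertex of $P$ or lies inside an edge along which the cost varies.*

**Proof**

Among the points of $F$ with cost $cx$, let $z$ have the most tight rows. Suppose that $cd=0$ for some nonzero $d\in D(z)$. Since $G$ is convex and $z\notin G$, one of the two rays $z\pm td$, $t\ge0$, misses $G$. That ray must leave $P$, because $F$ is bounded. Its last point in $P$ is feasible, has cost $cx$, keeps every tight row of $z$, and makes one more row tight. This contradicts the choice of $z$. Hence $d\mapsto cd$ is one-to-one on $D(z)$, so $D(z)$ is $\{0\}$ or a line on which $c$ does not vanish. ∎

What remains takes place on a line. The line $\ell$ of an edge meets $G$ in an open interval. If the cost varies along $\ell$, order $\ell$ by increasing cost. The upper endpoint of $\ell\cap G$, when there is one, will be called the *exit point* of $\ell$.

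**THEOREM 2.** *Let $x\in F$. Either $cy<cx$ for some $y\in F$, or there is a local extreme point $z$ with $cz=cx$ that is a vertex of $P$ or an exit point. In particular, if $F$ is nonempty, such a point solves C.*

**Proof**

If there is no such $y$, the point $z$ of Theorem 1 is optimal. If $z$ is a vertex of $P$, it is a vertex of (L). Otherwise $D(z)$ is spanned by some $d$ with $cd<0$. For small $t>0$ the point $z+td$ is in $P$ and is cheaper than $z$, so it lies in $G$. Hence $z$ is the exit point of its line, and $g(z)=0$ by continuity. By concavity,

$$0<g(z+td)\le t\,\nabla g(z)d .$$

The last constraint of (L) is therefore tight at $z$ and independent of the tight rows of $A$, which have rank $n-1$. So $z$ is again a vertex of (L).

For the last assertion, take $x$ to minimize the cost on the compact set $F$. ∎

**THEOREM 3.** *Every local extreme point is a vertex of $P$, or lies inside an edge with line $\ell$ and is an endpoint of $\ell\cap G$. Hence there are at most $\binom mn+2\binom m{n-1}$ of them.*

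**Proof**

Let $z$ be a vertex of (L) but not of $P$. The one added constraint must raise the rank of the tight rows to $n$. So $g(z)=0$, and $D(z)$ is spanned by one vector $d$ with $\nabla g(z)d\ne0$. Then $g$ changes sign at $z$ along $\ell=z+D(z)$, which makes $z$ an endpoint of the interval $\ell\cap G$. The count follows because a vertex is determined by $n$ of the linear constraints and the line of an edge by $n-1$. ∎

**COROLLARY.** *Inside an edge along which the cost varies, the only possible local extreme point is the exit point.*

**Proof**

If $z$ is a local solution inside the edge, then $z\notin G$, while the nearby cheaper points of the edge lie in $G$. ∎

This completes the proof of the result stated in Section 1. To solve C, it suffices to compare the feasible vertices and the feasible exit points, at most one for each edge. Note that Theorem 1 used no property of $g$ except the convexity of $G$.

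Hillestad (1) organizes the comparison as an upward search from an optimal vertex $x^1$ of $\min\{cx\mid x\in P\}$. We assume for the rest of this section that such a vertex exists, as his first step requires. It always does when $P$ is nonempty and bounded. If $g(x^1)\le0$, then $x^1$ solves C. Otherwise his search can be stated as follows.

(1) Put $S=\{x^1\}$ and $UB=\infty$.

(2) Stop if $S$ is empty. Otherwise take any vertex $u$ out of $S$. If $cu\ge UB$, repeat this step.

(3) Treat each neighboring vertex $w$ of $u$ with $cw\ge cu$ as below, and then return to step 2.

- If $g(w)>0$, add $w$ to $S$, provided that $cw<UB$ and $w$ has never been in $S$.
- If $g(w)\le0$, find the first zero $p$ of $g$ on the segment from $u$ to $w$. If $cp<UB$, record $p$ and set $UB=cp$.

The search is finite, since no vertex enters $S$ twice, and it records only feasible points. We check that its last recorded point is optimal when $F$ is nonempty. Here, and only here, we use the principle of the simplex method (8): if a linear function is bounded below on $P$, every vertex that does not minimize it has a neighboring vertex with a smaller value.

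First, every vertex can be reached from $x^1$ by an edge path of nondecreasing cost. Let $h$ be minus the sum of the rows tight at $x^1$. For $\varepsilon>0$, the unique minimizer of $c+\varepsilon h$ on $P$ is $x^1$. For small $\varepsilon$, this function also preserves every strict cost inequality between vertices. A descending path for it from the given vertex therefore ends at $x^1$ and never raises $c$. Its reverse is the required path.

Next, let $z$ be the optimal point constructed in Theorem 2. Some path of nondecreasing cost from $x^1$ contains $z$ and ends at a feasible vertex. This is immediate if $z$ is a vertex. Otherwise $z$ is the exit point inside an edge. That edge has a lower end, because the cost is bounded below on $P$. It has a feasible upper end, because its part above $z$ lies in the bounded set $F$. Append the edge to a path reaching its lower end.

Finally, let $w$ be the first feasible vertex of this path, $u$ its predecessor, and $p$ the first zero of $g$ between them. By convexity of $G$, the whole path before $p$ is infeasible, so $cp\le cz$. Suppose that $UB>cz$ throughout the search. The vertices from $x^1$ to $u$ are infeasible and cost at most $cz$, so by induction each enters $S$ and reaches step 3. Then $p$ is found and $UB\le cz$, a contradiction. Hence the search ends with $UB=cz$.

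## 3. AN EXAMPLE

Consider

$$\begin{aligned}
\min\ & -x_1-2x_2-3x_3\\
\text{s.t.}\ & 0\le x_j\le 2,\quad j=1,2,3,\\
& g(x)=\textstyle\sum_{j=1}^3x_j(4-x_j)-7\le0 .
\end{aligned}$$

The proof of Theorem 1 can be carried out one ray at a time. Table 1 does this from the feasible point $(\tfrac12,\tfrac12,1)$, keeping the cost at $-\tfrac92$. The sign of $d$ matters: in the first row, the opposite ray meets $G$, for instance at $t=-\tfrac13$.

Table 1

| Point $x$ | Tight rows | Direction $d$ | $g(x+td)$ | Step $t$ |
|---|---|---|---|---|
| $(\frac12,\frac12,1)$ | 0 | $(-3,0,1)$ | $-\frac12-7t-10t^2$ | $\frac16$ |
| $(0,\frac12,\frac76)$ | 1 | $(0,-3,2)$ | $-\frac{35}{18}-\frac{17}{3}t-13t^2$ | $\frac16$ |
| $(0,0,\frac32)$ | 2 | none (edge reached) | | |

The feasible vertices are the origin and its three neighbors, and the cheapest of them costs $-6$. The feasible exit points are the six permutations of $(0,1,2)$, with costs $-8,-7,-7,-5,-5,-4$. By Theorem 2, the point $(0,1,2)$ is optimal, with cost $-8$.

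The upward search starts at $(2,2,2)$ and places its three neighbors in $S$. If $(0,2,2)$ is taken next, two edge searches yield $(0,1,2)$ and $(0,2,1)$, so that $UB=-8$. The other two vertices in $S$ are then discarded.
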